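\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openproblem}{Open Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}

\title{Characterizing Adaptivity Hierarchies\\ for Boolean and Dense-Graph Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
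Canonne and Gur showed that a single additional round of adaptivity can greatly reduce the cost of testing a property. Fix the proximity parameter, and let $Q_k$ be the query complexity of a property when the tester may use $k+1$ batches of queries. We ask:
\begin{quote}\itshape
Which sequences $Q_0\ge Q_1\ge Q_2\ge\cdots$ can a single property have?
\end{quote}
For properties of Boolean strings, with the input length left free, we answer this up to constant factors. We prove that for all $\ell<k$,
\[
Q_\ell=O\Big(Q_k+\min\{k-\ell,\ell+1\}\cdot 2^{O(Q_k/(\ell+1))}\Big),
\]
and that every non-increasing sequence obeying these inequalities occurs. This settles the round-reduction question of Canonne and Gur.

For $n$-vertex graphs in the dense model, we answer the question up to polylogarithmic factors: apart from trivial constraints, the only one is the quadratic bound of Goldreich and Trevisan. In particular, for large $n$ and all $1\le k\le q\le n$, some graph property has $Q_k=\tilde O(q)$ and $Q_{k-1}=\Omega(q^2)$. Finally, for infinitely many $n$ we give a graph property with $Q_1=O(n)$ and $Q_0=\Omega(n^2)$, so the quadratic bound is tight up to a constant factor. All these separations hold for two-sided testers and a small constant proximity parameter.
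\end{abstract}

\section{Introduction}

A property tester \cite{RS96,GGR98} reads a few locations of its input and decides whether the input has a given property or is far from having it. The number of locations it needs can depend heavily on whether it sees some answers before it chooses further queries. Canonne and Gur \cite{CG17} measured this dependence in rounds: a tester is \emph{$k$-adaptive} if it submits its queries in $k+1$ batches. For each $k$ they constructed a property, over a large alphabet, that is easy for $k$-adaptive testers and hard for $(k-1)$-adaptive ones.

Such a theorem compares two terms of a sequence. Every property has a $k$-adaptive query complexity $Q_k$ for each $k$, and we call $(Q_0,Q_1,\dots)$ its \emph{adaptivity profile}. The limit $Q_\infty$ of the profile is the usual adaptive query complexity. Profiles are not arbitrary. For Boolean inputs we have $Q_0<2^{Q_\infty}$, and in the dense graph model we have $Q_0=O(Q_\infty^2)$ \cite{AFKS00,GT03}. Both bounds are cited in \cite[Section 5]{CG17} as limits on any hierarchy theorem for these two settings. Our aim is to find all such limits.

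\begin{quote}\itshape
Which sequences are adaptivity profiles?
\end{quote}

\noindent An answer describes every trade-off between rounds and queries that a testing problem can present. It also describes every general method for saving rounds at the expense of queries.

\subsection{Our Results}

Our first result answers the question for properties of Boolean strings, when the length of the strings is not prescribed.

\begin{theorem}[Informal; see Theorem~\ref{thm:bool}]\label{thm:intro-bool}
Up to constant factors, the adaptivity profiles of Boolean properties are exactly the non-increasing sequences that satisfy, for all $\ell<k$,
\[
Q_\ell=O\Big(Q_k+\min\{k-\ell,\ell+1\}\cdot 2^{O(Q_k/(\ell+1))}\Big).
\]
\end{theorem}

Canonne and Gur proved $Q_{k-1}\le Q_k(1+2^{Q_k/k})$ and asked for a general bound on $Q_\ell$ in terms of $Q_k$, $\ell$ and $k$ \cite[Section 6.1]{CG17}. Theorem~\ref{thm:intro-bool} gives such a bound, and shows that there are no further constraints, even among three or more terms of the profile. We also show that the exponent $Q_k/k$ in their bound is exact (Proposition~\ref{prop:sharp}).

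As an example, any non-increasing sequence $(a_k)$ that is constant from index $K$ on, with $a_K\ge K\log a_0$, is a profile up to constant factors. Within this range one may choose freely which rounds help and by how much.

Our second result concerns dense graphs.

\begin{theorem}[Informal; see Theorem~\ref{thm:dense}]\label{thm:intro-dense}
Up to polylogarithmic factors, the adaptivity profiles of properties of $n$-vertex graphs in the dense model are exactly the non-increasing sequences that satisfy $Q_0\le\min\{2Q_\infty^2,n^2\}$ and are constant from index $Q_\infty$ on.
\end{theorem}

The last condition only says that $q$ queries never need more than $q$ batches. Thus, although all of adaptivity is worth at most a quadratic saving in this model, any one round can be responsible for the entire saving.

\begin{corollary}\label{cor:dense}
For all large $n$, all $1\le k\le q\le n$, and a small absolute constant proximity parameter, there is a property of $n$-vertex graphs such that
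\begin{enumerate}[(i)]
\item some $k$-adaptive tester for it makes $\tilde O(q)$ queries; yet
\item every $(k-1)$-adaptive tester for it makes $\Omega(q^2)$ queries.
\end{enumerate}
\end{corollary}

For $k=1$ and $q=n$, a separate construction removes the logarithms.

\begin{theorem}[Informal; see Theorem~\ref{thm:quad}]\label{thm:intro-quad}
For infinitely many $n$, some property of $n$-vertex graphs is testable with $O(n)$ queries in two batches, but requires $\Omega(n^2)$ non-adaptive queries.
\end{theorem}

Our properties are built for the purpose, and our graph testers have two-sided error. We leave two problems open.

\begin{openproblem}[Logarithms after the first round]
Fix $k\ge2$ and a constant proximity parameter. Are there dense-graph properties with $Q_k$ unbounded and $Q_{k-1}=\Omega(Q_k^2)$?
\end{openproblem}

\begin{openproblem}[Hereditary profiles]
Which profiles, viewed as functions of the proximity parameter, occur for hereditary graph properties?
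\end{openproblem}

\subsection{Previous Work}

The hierarchy theorems of \cite{CG17} use a different property for each $k$, and that paper asks whether one property can exhibit many levels. Ben-Eliezer and Canonne \cite{BC18} showed that $(1,3,2)$-freeness of real sequences does. Their bounds separate $r$ rounds from $\exp(r)$ rounds. Theorems~\ref{thm:intro-bool} and~\ref{thm:intro-dense} prescribe the complexity at every number of rounds.

In the dense model, Goldreich and Ron \cite{GR11} proved polynomial gaps between adaptive and non-adaptive testers. Hurwitz \cite{Hur11} obtained exponents arbitrarily close to $2$, for properties that depend on the proximity parameter. These works measure complexity as a function of that parameter. The work closest to ours is by Goldreich and Wigderson \cite{GW21}. For every $q\le\sqrt n$ and $c\in[1,2]$, they construct a graph property with $Q_\infty=q$ and $Q_0=q^c$ up to $\poly(\log n)$ factors, and their testers have one-sided error. Theorem~\ref{thm:intro-dense} covers the intermediate numbers of rounds and the whole range of query complexities. Theorem~\ref{thm:intro-quad} gives a gap that is quadratic with no logarithmic loss.

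\paragraph{Sources of the techniques.}
Pointer chasing is the standard source of round lower bounds \cite{NW93}, and it underlies \cite{CG17}, where the pointers are protected by locally testable and relaxed locally decodable codes. We leave the pointers unprotected, and let them lead to a short witness for a property that is otherwise hard to test. Such witnesses are the non-interactive proofs of proximity of Gur and Rothblum \cite{GuR18}; see also \cite{FGL14}. Our hard instances use dual distance as in \cite{BHR05}, the junta lower bound of \cite{ChG04}, and the resilient linear maps of \cite{CGH85}. Scaling a graph property by blow-ups follows \cite{GKNR12}. Storing a string in a graph whose vertices can be identified locally follows \cite{GW21}. Reading several levels of a decision tree in one batch is folklore; see \cite{LFSY26} for a recent round hierarchy of this kind outside property testing.

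\subsection*{Organization}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:def} defines profiles. Section~\ref{sec:bool} treats Boolean properties and Section~\ref{sec:dense} treats dense graphs. Section~\ref{sec:sharp} proves the two sharper separations.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, and $\tilde O(q)$ means $q\cdot\poly(\log(2q))$. The distance between two strings is the fraction of positions where they differ. In the dense graph model, a query asks whether two vertices are adjacent, distance is the fraction of the $\binom n2$ pairs on which two graphs differ, and properties are closed under isomorphism. An input is \emph{$\eps$-far} from a set if its distance from every member exceeds $\eps$. As in \cite{CG17}, algorithms are non-uniform.

A Hamming ball of radius $s/10$ in $\bits^s$ has at most $2^{0.47s}$ points, by the entropy bound. This has the following standard consequence.

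\begin{fact}[cf.\ \cite{CGH85}]\label{fact:res}
For every even $s$ there is a linear map $E_s\colon\bits^s\to\bits^{s/2}$ such that $u\mapsto(E_s(u),u|_I)$ is onto for every $I\subseteq[s]$ with $|I|\le s/10$.
\end{fact}
\begin{proof}
The greedy Gilbert--Varshamov construction gives a linear code of dimension $s/2$ whose nonzero words have weight more than $s/10$. Let the rows of $E_s$ be a basis of it. If the stated map were not onto, some nonzero codeword would be supported in $I$.
\end{proof}

Thus, for uniform $u$, the value $E_s(u)$ is uniform given any $s/10$ bits of $u$, and any $s/10$ bits of $u$ are uniform given $E_s(u)$. For $b\le s/2$, the same holds for the first $b$ bits of $E_s(u)$, which we denote by $E_{s,b}(u)$.

\begin{fact}[\cite{AFKS00,GT03}]\label{fact:gt}
A graph property that has a $q$-query $\eps$-tester in the dense model has a non-adaptive $\eps$-tester with at most $2q^2$ queries.
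\end{fact}

\section{The Definition of Adaptivity Profiles}\label{sec:def}

\begin{definition}[Profile]
A \emph{$k$-adaptive} algorithm \cite{CG17} makes its queries in batches numbered $0,\dots,k$. Each batch, possibly empty, is determined by the algorithm's coins and the answers to earlier batches. An \emph{$\eps$-tester} for $\cP$ accepts members of $\cP$, and rejects inputs $\eps$-far from $\cP$, each with probability at least $2/3$. It is \emph{one-sided} if it always accepts members of $\cP$.

Let $Q_k(\cP,\eps)$ be the least worst-case number of queries of a $k$-adaptive $\eps$-tester for $\cP$. The sequence $(Q_k(\cP,\eps))_{k\ge0}$ is the \emph{profile} of $\cP$ at $\eps$.
\end{definition}

If one term of a profile is zero then all are. We exclude this trivial case.

\begin{definition}[Admissible sequences]
Let $(a_k)_{k\ge0}$ be a non-increasing sequence of positive integers, with limit $a$. For an integer $C\ge1$, the sequence is \emph{$C$-admissible} if
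\begin{equation}\label{eq:adm}
a_\ell\le C\Big(a_k+\min\{k-\ell,\ell+1\}\cdot2^{Ca_k/(\ell+1)}\Big)\qquad\text{for all }\ell<k.
\end{equation}
It is \emph{graph-admissible for $n$} if $a_0\le\min\{2a^2,n^2\}$ and $a_k=a$ for all $k\ge a$.
\end{definition}

\section{The Profiles of Boolean Properties}\label{sec:bool}

\begin{theorem}[Boolean Profile Theorem]\label{thm:bool}\leavevmode
\begin{enumerate}[(i)]
\item Every nontrivial profile of a property of Boolean strings is $300$-admissible.
\item For every $C$-admissible sequence $(a_k)$ there are $N$ and $\cP\subseteq\bits^N$ such that, for every $k\ge0$, we have $Q_k(\cP,1/20)\ge a_k$, and for every $\eps\in(0,1]$ there is a one-sided $k$-adaptive $\eps$-tester for $\cP$ with $O_C(a_k/\eps)$ queries.
\end{enumerate}
\end{theorem}

\subsection{High-Level Overview}

For part (i) we merge consecutive batches. As noted in \cite{CG17}, the size of a batch may depend on earlier answers, so we cannot tell in advance where merging is cheap. We therefore try to merge at random places, with a fixed budget for each attempt.

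For part (ii), an input is a pair $(y,x)$. The string $x$ is easy to test for anyone who knows a short \emph{key}, and hard to test otherwise. The string $y$ stores that key once for every $k$, in a region that the $k$-adaptive tester can decode with $O(a_k)$ queries. A \emph{selector} in $y$ names a level $\ell$, and determines the format of all regions. Inequality~\eqref{eq:adm} is what allows every region to be cheap for its own tester while resisting $a_\ell$ queries of an $\ell$-adaptive one. No error correction is needed for $y$: if $x$ is far from valid for every key, then it does not matter which key is decoded.

\subsection{Round Reduction: Merging at Random}

\begin{proof}[Proof of Theorem~\ref{thm:bool}(i)]
Monotonicity is immediate. Let $\ell<k$ and $d=\min\{k-\ell,\ell+1\}$. Once its coins are fixed and its batches are serialized, a tester is a binary decision tree. From any node, we can advance $T$ levels in one batch by querying the fewer than $2^T$ positions in those levels. Doing this $\ell+1$ times gives
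\begin{equation}\label{eq:spec}
Q_\ell\le(\ell+1)\,2^{\lceil Q_k/(\ell+1)\rceil}.
\end{equation}
If $d\ge(\ell+1)/4$, this is at most $8d\,2^{Q_k/(\ell+1)}$ and we are done.

Assume then that $d=k-\ell<(\ell+1)/4$. Run three copies of an optimal $k$-adaptive tester in parallel and take the majority. This uses $q=3Q_k$ queries and errs with probability at most $7/27$. Group its batches into the pairs $(0,1),(2,3),\dots$. There are $\lfloor(k+1)/2\rfloor\ge(\ell+1)/2$ pairs. Mark $2d$ of them uniformly at random, and let $T=100q/(\ell+1)$.

We simulate this tester batch by batch. Along with the first batch of a marked pair, we query the top $\lfloor T\rfloor$ levels of the remaining decision tree. We skip any batch whose answers are already known. If more than $\ell+1$ batches would be needed, we stop and reject.

Fix the input and the tester's coins, and call a pair \emph{heavy} if it contains more than $T$ queries. There are at most $(\ell+1)/100$ heavy pairs, so the expected number of marked heavy pairs is at most $d/25$. Hence, with probability at least $24/25$, at least $d$ marked pairs are not heavy. Each of these saves a batch, and the simulation finishes. The error is at most $7/27+1/25<1/3$. Therefore
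\[
Q_\ell\le 3Q_k+2d\cdot2^{300Q_k/(\ell+1)}.\qedhere
\]
\end{proof}

\subsection{Locks and Keys}

\begin{definition}[Lock]
A \emph{lock} of length $M$ with $b$-bit keys consists of
\begin{itemize}
\item a linear code $\cC\subseteq\bits^s$ of dimension $s/2$, and a number $\theta$ such that any set of at most $\theta$ bits of a random codeword is uniform;
\item for every key $\kappa\in\bits^b$, a partition $\Pi_\kappa$ of $[M]$ into ordered blocks of size $s$.
\end{itemize}
Let $L_\kappa$ be the set of $x\in\bits^M$ whose restriction to every block of $\Pi_\kappa$ lies in $\cC$. A set $S\subseteq[M]$ \emph{overloads} $\kappa$ if it has more than $\theta$ elements in some block of $\Pi_\kappa$. The lock has \emph{strength $t$} if every set of size at most $t$ overloads at most a $1/20$ fraction of the keys.
\end{definition}

Note that $|L_\kappa|=2^{M/2}$. Given $\kappa$, the \emph{block test} with parameter $\delta$ reads $O(1/\delta)$ random blocks in one batch and checks that they lie in $\cC$. It always accepts members of $L_\kappa$, and it rejects strings $\delta$-far from $L_\kappa$ with probability at least $0.99$.

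\begin{definition}[Hiding]
A random pair $(y,\kappa)$ is \emph{$(\ell,t)$-hiding} if the following holds. Whenever a deterministic algorithm makes at most $t$ queries to $y$ in $\ell$ batches, and then lists at most a $1/20$ fraction of the keys, its list contains $\kappa$ with probability at most $1/5$.
\end{definition}

\begin{lemma}[Transference]\label{lem:transfer}
Take a lock of strength $t$ and an $(\ell,t)$-hiding pair $(y,\kappa)$. An $\ell$-adaptive algorithm with at most $t$ queries to $(y,x)$ has advantage at most $1/5$ in distinguishing $x$ uniform in $L_\kappa$ from $x$ uniform in $\bits^M$.
\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic and never repeats a query. Fix $(y,\kappa)$, and call an execution \emph{safe} if the set $S$ of positions it reads in $x$ does not overload $\kappa$. A safe execution has probability $2^{-|S|}$ under both distributions of $x$. So the advantage is at most the probability of an unsafe execution when $x$ is uniform in $\bits^M$.

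In that case $x$ is independent of $(y,\kappa)$, and we may fix it. The set $S$, including the queries of the last batch, is then determined by the answers from $y$ in the first $\ell$ batches. The keys that $S$ overloads form a list as in the definition of hiding.
\end{proof}

If inputs of the first kind always have a property, and inputs of the second kind are far from it with probability at least $0.99$, then a tester has advantage more than $0.3$. Lemma~\ref{lem:transfer} then gives $Q_\ell>t$.

In this section we use the \emph{junta lock}, which comes from \cite{ChG04}. Let $D\ge\max\{2^b,10\}$ and $M=2^D$. Identify $[M]$ with the $D$-dimensional cube, and the keys with $2^b$ of its directions. The blocks of $\Pi_\kappa$ are the edges in direction $\kappa$, with $\cC=\{00,11\}$ and $\theta=1$.

\begin{claim}\label{clm:junta}
The junta lock has strength $2^b/20$. With probability at least $0.99$, a uniform $x$ is $1/10$-far from $\bigcup_\kappa L_\kappa$.
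\end{claim}
\begin{proof}
For each key overloaded by $S$, pick an edge inside $S$ in that direction. A cycle in the cube uses each direction an even number of times, so these edges form a forest, and there are at most $|S|$ of them. The second statement fails with probability at most $2^b\,2^{M/2}\,2^{0.47M}\,2^{-M}\le D\,2^{-0.03M}<0.01$.
\end{proof}

\subsection{A Key in a Tree}

An \emph{$(h,p)$-tree} is a complete $2^p$-ary tree in which every root-to-leaf path has $h$ nodes. Each internal node stores $p$ bits, which point to one of its children. Each leaf stores a key. Following the pointers from the root gives the \emph{true path}, which ends at the \emph{target leaf}. The key at the target leaf can be read in $h$ batches with $(h-1)p+b$ queries.

\begin{lemma}\label{lem:tree}
Let $\ell\ge0$ and $d,p\ge1$, and fill an $(\ell+d,p)$-tree with independent uniform bits. Suppose a randomized algorithm reads whole nodes in $\ell$ batches, and let $J$ be the number of nodes it reads. Then it reads the target leaf with probability at most $4\E[J]/(d2^p)$.
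\end{lemma}
\begin{proof}
Assume that no node is read twice. When a node $v$ is read, let $u(v)$ be the number of its proper ancestors that were not read in earlier batches. Conditioned on the coins and those batches, $v$ is on the true path with probability at most $2^{-pu(v)}$.

Let $X$ count the nodes of the true path that are read with $u(v)\ge1$. Then $\E[X]\le2^{-p}\E[J]$. Each batch reads at most one node of the true path with $u(v)=0$.

If the target leaf is read with $u(v)\le d/2$, then at least $\ell-1+d/2$ nodes of the true path were read in at most $\ell-1$ earlier batches. So $X\ge d/2$, which has probability at most $2\E[J]/(d2^p)$.

A leaf read with $u=u(v)>d/2$ is the target with conditional probability at most $2^{-pu}\le2^{-p}/u\le2/(d2^p)$. Summing over the nodes read contributes another $2\E[J]/(d2^p)$.
\end{proof}

\subsection{One Property for the Whole Sequence}

\begin{proof}[Proof of Theorem~\ref{thm:bool}(ii)]
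Let $a$ be the limit of the sequence, and set $K=a$ and $b=\lceil\log(20a_0)\rceil$. Letting $k\to\infty$ in~\eqref{eq:adm}, with $\ell=0$ and with $\ell=K$, gives
\begin{equation}\label{eq:small}
b=O_C(a)\qquad\text{and}\qquad a_K=O_C(a).
\end{equation}

\paragraph{The property.}
The string $y$ starts with a selector of $\lceil\log(K+1)\rceil$ bits, interpreted through a fixed map onto the levels $\{0,\dots,K\}$. Then come regions numbered $0,\dots,K$. If the level is $\ell$, region $k$ has one of two formats.
\begin{description}
\item[Flat, if $a_\ell\le2Ca_k$.] The region holds a string $u$ of length $s_k=20Ca_k+2b$. Its key is $E_{s_k,b}(u)$.
\item[Tree, if $a_\ell>2Ca_k$.] In this case $\ell<k$. Let
\[
d=\min\{k-\ell,\ell+1\},\qquad p=\big\lceil Ca_k/(\ell+1)+\log(80C)\big\rceil .
\]
The region holds an $(\ell+d,p)$-tree, root first. Its key is the one at the target leaf.
\end{description}
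Each region is padded to a length that does not depend on $\ell$. In the tree case, \eqref{eq:adm} and $Ca_k<a_\ell/2$ give $a_\ell\le2Cd\,2^{Ca_k/(\ell+1)}$. Also $d\le\ell+1\le K\le a_k$. Hence
\begin{equation}\label{eq:tree}
d2^p\ge40a_\ell\qquad\text{and}\qquad(\ell+d)p+b=O_C(a_k).
\end{equation}

Take a junta lock with $b$-bit keys and length $M\ge2|y|^2$. Let $\cP$ consist of the pairs $(y,x)$ such that all regions of $y$ have the same key $\kappa$, and $x\in L_\kappa$.

\paragraph{Upper bound.}
By~\eqref{eq:small}, it suffices to treat $k\le K$. In batch $0$, the tester reads the selector and a prefix of region $k$ that contains the flat string or the root, whatever the level is. A prefix of length $O_C(a_k)$ suffices. If the region is a tree, the tester follows the true path, which has $\ell+d\le k$ nodes. So for $k\ge1$ it knows the key $\kappa$ of region $k$ before batch $k$, at a cost of $O_C(a_k)$ queries. In batch $k$ it runs the block test for $\kappa$ with parameter $\eps/2$.

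For $k=0$ the region is always flat. The tester makes the queries of the block test for all $2^b=O(a_0)$ keys, and uses only the outcome for $\kappa$. Finally, for every $k$, if $\eps<1/|y|$ then the tester also reads all of $y$ in batch $0$, and rejects unless the regions agree.

Members of $\cP$ are always accepted. Conversely, suppose that $x$ is within distance $\eps/2$ of $L_\kappa$. If $\eps\ge1/|y|$, we can correct $x$ and rewrite all of $y$ with at most $\eps M/2+|y|\le\eps M$ changes. If $\eps<1/|y|$ and the regions agree, it is enough to correct $x$. So every $\eps$-far input is rejected with probability at least $0.99$.

\paragraph{Lower bound.}
Fix a level $\ell\le K$ and a selector that names it. Choose $\kappa$ uniformly. Fill each flat region with a uniform string whose key is $\kappa$. Fill each tree uniformly, and then overwrite its target leaf with $\kappa$. Make these choices independently, and set the padding to zero. We claim that $(y,\kappa)$ is $(\ell,a_\ell)$-hiding.

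Every flat region has $s_k/10\ge a_\ell$. So, given $\kappa$ and the trees, any $a_\ell$ bits of the flat strings are uniform. We may therefore replace those strings by uniform ones, without changing the joint distribution of $\kappa$ and the algorithm's view.

Now consider the experiment in which the target leaves are not overwritten either. There the view is independent of $\kappa$, so the list contains $\kappa$ with probability at most $1/20$. Overwriting changes the execution only if a target leaf is read. Let $J_k$ be the number of nodes touched in region $k$ in this experiment. We apply Lemma~\ref{lem:tree} to each tree, treating the other regions as coins. By~\eqref{eq:tree}, a target leaf is read with probability at most
\[
\sum_k\frac{4\E[J_k]}{40a_\ell}\le\frac1{10}.
\]
This proves the claim. For $\ell=K$ all regions are flat, so the claim holds for any number of batches.

The lock has strength $a_0$. By Claim~\ref{clm:junta} and $|y|\le M$, for uniform $x$ the pair $(y,x)$ is $1/20$-far from $\cP$ with probability at least $0.99$. Using the level $\min\{k,K\}$ in Lemma~\ref{lem:transfer} gives $Q_k(\cP,1/20)\ge a_k$.
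\end{proof}

\section{The Profiles of Dense-Graph Properties}\label{sec:dense}

\begin{theorem}[Graph Profile Theorem]\label{thm:dense}
There are absolute constants $\gamma,\eps_0>0$ such that the following holds for all sufficiently large $n$.
\begin{enumerate}[(i)]
\item Every nontrivial profile of a property of $n$-vertex graphs is graph-admissible for $n$.
\item For every sequence $(a_k)$ that is graph-admissible for $n$, there is a property $\cP$ of $n$-vertex graphs such that, for all $k\ge0$ and $\eps\in(0,1]$,
\[
Q_k(\cP,\eps_0)\ge\gamma a_k\qquad\text{and}\qquad Q_k(\cP,\eps)\le a_k\cdot\poly\big(\log(2a_k)/\eps\big).
\]
\end{enumerate}
\end{theorem}

Part (i) follows from Fact~\ref{fact:gt} and the definitions. Corollary~\ref{cor:dense} is part (ii) with $a_j=q^2$ for $j<k$ and $a_j=q$ for $j\ge k$.

To prove part (ii), we store $(y,x)$ in the adjacencies among $O(\sqrt{a_0})$ classes of vertices. Since $\sqrt{a_0}=O(a_k)$, every tester can afford to find a representative of each class. Two obstacles remain. The pair $(y,x)$ must now have length $O(a_0)$, so we need a shorter lock and a substitute for trees. Also, finding the representatives must not cost a round.

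We fix the parameters first. Let $a$ be the limit of the sequence, $\gamma=10^{-8}$ and $\eps_0=1/2560$. Let $m_0$ be a sufficiently large constant power of two, and assume $n\ge8m_0$. Let $m$ be the largest power of two not exceeding $\max\{m_0,\sqrt{a_0}/8\}$, and let $M=m^2$. Then
\[
m\le n/8,\qquad m=O(a),\qquad a_0/256\le M=O(a_0).
\]
Let $b=2\log M$, and let $s$ be the least power of two that is at least $40\log M$. Then $s$ divides $M$.

\subsection{Short Locks and Short Hiding Places}

In this subsection, overloading refers to the threshold $\theta=s/10$.

\begin{lemma}\label{lem:part}
Let $A\le M$ be a positive multiple of $s$. There are partitions $(\Pi^A_\kappa)_{\kappa\in\bits^b}$ of $[A]$ into blocks of size $s$, such that every set of at most $A/100$ positions overloads at most a $1/M$ fraction of the keys.
\end{lemma}
\begin{proof}
Choose the $M^2$ partitions independently and uniformly. Fix a set $S$ of at most $A/100$ positions, and let $j=\lceil s/10\rceil$. A given block has at least $j$ elements of $S$ with probability at most $\binom sj100^{-j}\le(e/10)^j\le M^{-4}$. So a given key is overloaded with probability at most $M^{-3}$. At least $M$ keys are overloaded with probability at most $M^{2M}M^{-3M}=M^{-M}$. A union bound over at most $2^M$ sets finishes the proof.
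\end{proof}

Our lock has the partitions $\Pi^M_\kappa$ and the code $\ker E_s$. It has strength $M/100$. The next lemma provides the string $y$.

\begin{lemma}\label{lem:key}
There is a function $y\mapsto\kappa(y)\in\bits^b$, on strings of some fixed length at most $M/100$, with the following properties.
\begin{enumerate}[(i)]
\item For every $k\ge1$, a deterministic algorithm computes $\kappa(y)$ in $k$ batches with $O(a_k\log M)$ queries. Its first batch is a fixed prefix of $y$.
\item For every $k\ge0$, there is a distribution of $y$ for which $(y,\kappa(y))$ is $(k,\lfloor\gamma a_k\rfloor)$-hiding.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t_\ell=\lfloor\gamma a_\ell\rfloor$, and let $K$ be the least $\ell$ with $(\ell+1)s>t_\ell$. Since $a_\ell=a$ at $\ell=a$, we have $K\le a$. Set
\[
A_\ell=200s\lceil t_\ell/s\rceil\le400t_\ell\quad(\ell<K),\qquad A_K=10t_K+s=O(a\log M).
\]
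The string $y$ consists of a selector for a level $\ell\in\{0,\dots,K\}$, a pointer $p_1\in\bits^b$, and a table $z$ of $\max_\ell A_\ell$ bits. Its length is at most $400t_0+O(\log M)\le M/100$.

If $\ell=K$, let $\kappa(y)=E_{A_K,b}(z|_{[A_K]})$. If $\ell<K$, let $B(p)$ be the first block of $\Pi_p^{A_\ell}$, and define
\[
p_{i+1}=E_{s,b}\big(z|_{B(p_i)}\big)\quad(1\le i\le\ell),\qquad\kappa(y)=p_{\ell+1}.
\]

For (i), the first batch reads the selector, $p_1$, and the first $\max\{A_\ell:\ell\ge\min\{k,K\}\}$ bits of $z$. These are $O(a_k\log M)$ bits, and they determine the key if the level is at least $\min\{k,K\}$. Otherwise we follow the pointers, using $\ell\le k-1$ further batches and $\ell s\le as$ further queries.

For (ii), fix the level $\ell=\min\{k,K\}$ and choose $p_1$ and $z$ uniformly. If $\ell=K$, then by Fact~\ref{fact:res} the key is uniform given the answers to any $t_K\ge t_k$ queries.

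Suppose that $\ell=k<K$. We help the algorithm by revealing $p_1$ with batch $0$, and $z|_{B(p_i)}$ with batch $i$ for $i\ge1$. Let $V_i$ be its view before batch $i$, so that $V_\ell$ is its final view. Note that $V_i$ determines $p_1,\dots,p_i$. We show by induction on $i\le\ell$ that $(V_i,p_{i+1})$ is within statistical distance $i/M$ of $(V_i,p')$, where $p'$ is an independent uniform key. This is clear for $i=0$.

Let $i<\ell$, and let $S_i$ be the set of positions in $[A_\ell]$ revealed by the end of batch $i$. It is determined by $V_i$, and $|S_i|\le t_\ell+\ell s\le2t_\ell\le A_\ell/100$. By Lemma~\ref{lem:part} and the induction hypothesis, $S_i$ overloads $p_{i+1}$ with probability at most $(i+1)/M$. This event is determined by $V_{i+1}$. Given $V_{i+1}$, the unrevealed bits of $z$ are uniform. So if the event does not occur, Fact~\ref{fact:res} shows that $p_{i+2}$ is uniform given $V_{i+1}$. This completes the induction.

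The algorithm's list therefore contains $\kappa(y)$ with probability at most $1/20+\ell/M\le1/5$, where we used $\ell s\le t_\ell\le M$.
\end{proof}

\subsection{From Strings to Graphs}

Let $w=\log(2m)$. We split the $n$ vertices into the following classes:
\begin{itemize}
\item \emph{data classes} $U_1,\dots,U_{2m}$, each of size $g=\lfloor n/(8m)\rfloor\ge n/(16m)$;
\item \emph{reference classes} $R_0,\dots,R_w$, each of size $r=\lfloor n/(8(w+1))\rfloor$;
\item a class $F$ with the remaining vertices, of which there are at least $5n/8$.
\end{itemize}
There are at most $4m$ classes, and each has at least $g$ vertices.

To the $i$th bit of $y$ we allocate $\lceil M/(8i\log M)\rceil$ unordered pairs of distinct classes from $U_1,\dots,U_m$, using no pair twice. This takes at most $M/100+M/8\le\binom m2$ pairs. Early bits get more room, so that a short prefix of $y$ can be read from random pairs of vertices.

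View $x$ as an $m\times m$ matrix. In the graph $G(y,x)$, adjacency between distinct vertices depends only on their classes. The adjacent pairs of classes are:
\begin{itemize}
\item $U_i$ and $U_{m+j}$, for $i,j\in[m]$ with $x_{ij}=1$;
\item each pair allocated to a bit of $y$ that equals $1$;
\item $R_j$ and $F$, for all $j$;
\item $R_i$ and $R_j$, if $i+j\ge w$ (including the case $i=j$);
\item $R_j$ and $U_i$, if $j\ge1$ and the $j$th binary digit of $i-1$ is $1$.
\end{itemize}
Let $\cP$ be the set of graphs isomorphic to some $G(y,x)$ with $x\in L_{\kappa(y)}$.

\begin{lemma}[Labelling]\label{lem:label}
Let $\eta\in(0,1/2)$, and let $Z$ be a list of $O(w^2\log(w/\eta))$ independent uniform vertices. There is a rule that, in any graph, assigns to each vertex $v$ a class name $\lambda(v)$, using only the adjacencies within $Z\cup\{v\}$. In a copy of any $G(y,x)$, each fixed vertex receives its true class with probability at least $1-\eta$.
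\end{lemma}
\begin{proof}
Vertices outside the reference classes have degree at most $3n/8$. A vertex of $R_j$ has degree
\[
|F|+(j+1)r+mg\cdot\mathbf 1[j\ge1]-\mathbf 1[2j\ge w].
\]
These degrees are at least $5n/8$, and consecutive ones differ by at least $r-1\ge n/(16(w+1))$.

Estimate the degree of $v$, and of each entry of $Z$, from its adjacencies to the other entries of $Z$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ all estimates are accurate to within $n/(50(w+1))$ and $Z$ meets every $R_j$. We then know which of these vertices are reference vertices, and their classes. If $v$ is not one of them, it lies in $F$ exactly when it is adjacent to $R_0$. Otherwise its adjacencies to $R_1,\dots,R_w$ spell out its data class. Whenever this procedure does not apply, set $\lambda(v)=F$.
\end{proof}

\subsection{The Lower Bound}

\begin{claim}\label{clm:far}
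For every $y$ and uniform $x$, the graph $G(y,x)$ is $\eps_0$-far from $\cP$ with probability at least $0.99$.
\end{claim}
\begin{proof}
Suppose that $G(y,x)$ differs on at most $\eps_0n^2$ pairs from a copy $G'$ of $G(y',x')$, where $x'\in L_{\kappa(y')}$. Pick a uniform vertex $v_i$ from each data class $U_i$ of $G(y,x)$. The expected number of pairs $(v_i,v_{m+j})$, with $i,j\in[m]$, on which the graphs differ is at most $\eps_0n^2/g^2\le M/10$. So for some choice of the $v_i$, the matrix $x$ is within Hamming distance $M/10$ of the matrix that $G'$ induces on these pairs.

The latter matrix is determined by $y'$, $x'$, and the classes of $v_1,\dots,v_{2m}$ in $G'$. Hence the number of such $x$ is at most
\[
2^{M/100}\cdot2^{M/2}\cdot(4m)^{2m}\cdot2^{0.47M}\le2^M/100.\qedhere
\]
\end{proof}

Each query to $G(y,x)$ is answered by a constant or by one bit of $(y,x)$. The lock has strength $M/100\ge\gamma a_0$. So Lemma~\ref{lem:transfer}, Lemma~\ref{lem:key}(ii) and Claim~\ref{clm:far} give $Q_k(\cP,\eps_0)>\lfloor\gamma a_k\rfloor$. This is the lower bound of Theorem~\ref{thm:dense}(ii).

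\subsection{The Testers}

First let $k\ge1$. Call the algorithm of Lemma~\ref{lem:key}(i) the \emph{decoder}, and let $q=O(a_k\log M)$ bound its number of queries. The tester draws independently, with sufficiently large constants:
\begin{itemize}
\item a list $W$ of $O(m\log m/\eps^2)$ uniform vertices;
\item $O(q\log^2M)$ uniform pairs of vertices, called \emph{preview pairs};
\item $O(1/\eps)$ uniform pairs of vertices, called \emph{check pairs}.
\end{itemize}
It also draws one list $Z$ as in Lemma~\ref{lem:label}, with $1/\eta$ equal to $100$ times the number of vertices drawn above. In batch $0$ it queries all the preview and check pairs, and makes the queries needed to label all these vertices. It then proceeds as follows, and accepts if no step rejects.

\begin{enumerate}[(1)]
\item Reject unless every class name occurs in $W$, and the empirical distribution of the labels in $W$ is within statistical distance $\eps/20$ of the prescribed class proportions.

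Take the first vertex of $W$ with each label as its representative. Fix one allocated pair of classes for each bit of $y$. The adjacencies among the representatives then define strings $(y^*,x^*)$, each bit of which can be read with one query.

\item For each bit in the decoder's first batch, find a preview pair whose labels are allocated to that bit, and use the answer for that pair as a guess. Reject if there is no such pair. In batch $1$, read these bits of $y^*$ and reject if a guess was wrong.

\item Starting from the guesses, run the rest of the decoder on $y^*$ in batches $1,\dots,k-1$. In batch $k$, run the block test on $x^*$ with the resulting key and parameter $\eps$.

\item Let $G^*$ be the graph in which $u$ and $v$ are adjacent when the classes $\lambda(u)$ and $\lambda(v)$ are adjacent in $G(y^*,x^*)$. Reject if the input disagrees with $G^*$ on a check pair. This takes at most one further query per pair, made in batch $1$.
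\end{enumerate}

Since $m=O(a)$ and $a\le a_k$, the number of queries is $a_k\cdot\poly(\log(2a_k)/\eps)$.

For $k=0$, the tester omits the preview pairs and queries all pairs within $W$. It then knows $(y^*,x^*)$, and performs Step (1), the block test for $\kappa(y^*)$, and Step (4) without further queries. Since $m^2=O(a_0)$, the same bound on the number of queries holds.

\paragraph{Completeness.}
Let the input be a copy of $G(y,x)$ with $x\in L_{\kappa(y)}$. Each of the following events has probability at least $0.99$.
\begin{itemize}
\item All the computed labels are correct, by the choice of $\eta$.
\item The list $W$ meets every class, since each class has at least $n/(16m)$ vertices.
\item The true classes of the vertices in $W$ pass the distribution check. Indeed, an empirical distribution on at most $4m$ values has expected statistical error at most $\sqrt{m/|W|}$.
\item The preview pairs cover the decoder's first batch. Indeed, this batch is a prefix of length at most $\min\{q,M\}$, and a uniform pair is allocated to bit $i$ with probability $\Omega(1/(i\log M))$.
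\end{itemize}
When all four hold, we have $(y^*,x^*)=(y,x)$ and the tester accepts.

\paragraph{Soundness.}
Let $G$ be $\eps$-far from $\cP$. Fix $Z$, and with it the labelling $\lambda$ of all vertices. If the distribution of $\lambda$ is at statistical distance more than $\eps/10$ from the prescribed one, then Step (1) rejects with probability at least $0.99$.

Otherwise, fix any $W$ that passes Step (1). Relabelling at most $\eps n/10$ vertices gives the prescribed class sizes, so $G^*$ is within distance $\eps/5$ of a copy of $G(y^*,x^*)$. If $x^*$ is $\eps$-far from $L_{\kappa(y^*)}$, then either a guess is wrong and is caught, or the block test uses the key $\kappa(y^*)$ and rejects with probability at least $0.99$.

In the remaining case, correcting $x^*$ changes at most $\eps Mg^2\le\frac{\eps}{16}\binom n2$ pairs. So $G^*$ is within distance $\eps/2$ of $\cP$, and $G$ is $\eps/2$-far from $G^*$. The check pairs are independent of $Z$ and $W$, so Step (4) rejects with probability at least $0.99$. This completes the proof of Theorem~\ref{thm:dense}. \qed

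\section{Two Sharper Separations}\label{sec:sharp}

\subsection{On the Constant in the Exponent}

Theorem~\ref{thm:bool} allows a constant factor in $Q_k$, and so it does not determine the constant in the exponent of~\eqref{eq:adm}. A single tree gives more precise information.

\begin{proposition}\label{prop:sharp}
For all integers $\ell\ge0$ and $d,p\ge1$, there is a Boolean property $\cP$ with
\[
Q_{\ell+d}(\cP,\eps)\le(\ell+d)p+\lceil\log d\rceil+O(1/\eps)\qquad\text{and}\qquad Q_\ell(\cP,1/20)\ge d2^p/40.
\]
\end{proposition}
\begin{proof}
Let $b=p+\lceil\log d\rceil$, and let $y$ be an $(\ell+d,p)$-tree with key $\kappa(y)$ at its target leaf. Take a junta lock with $M\ge|y|$, and let $\cP=\{(y,x):x\in L_{\kappa(y)}\}$. For the upper bound, follow the true path and run the block test.

For the lower bound, let $t=\lfloor d2^p/40\rfloor$. The lock has strength $t$. Generate a uniform $y$ by filling the tree uniformly and overwriting its target leaf with a fresh uniform key. By Lemma~\ref{lem:tree}, overwriting affects $t$ queries in $\ell$ batches with probability at most $1/10$. So $(y,\kappa(y))$ is $(\ell,t)$-hiding. Lemma~\ref{lem:transfer} and Claim~\ref{clm:junta} give $Q_\ell(\cP,1/20)>t$.
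\end{proof}

Taking $d=1$ and $\eps=1/20$ gives, for every $k\ge1$, properties of arbitrarily large complexity with $Q_{k-1}=\Omega(2^{Q_k/k})$. So~\eqref{eq:spec} is tight up to a constant factor for each fixed $\ell$. In particular, the folklore simulation of $q$ adaptive queries by $2^q-1$ non-adaptive ones is optimal for testers up to a constant factor.

\subsection{On an Exactly Quadratic Gap}

Identifying the class of a vertex costs at least logarithmically many queries. The next construction avoids this cost, because its tester only needs to know which vertices belong together.

\begin{theorem}\label{thm:quad}
Let $n=3h^2$ with $h$ even and sufficiently large. There is a property $\cP$ of $n$-vertex graphs such that $Q_1(\cP,\eps)=O(n/\eps^2)$ for all $\eps\in(0,1]$, and $Q_0(\cP,1/45)>n^2/100$.
\end{theorem}
\begin{proof}
In this proof $m=h^2$, and $\cC=\ker E_m$ is viewed as a set of $h\times h$ matrices. Call a pair of disjoint $h$-sets of vertices \emph{valid} if its bipartite adjacency matrix lies in $\cC$ under some ordering of the two sets. A graph is in $\cP$ if its vertices split into parts $A,B,R$ of size $m$ such that
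\begin{itemize}
\item every vertex of $R$ has neighborhood exactly $A$;
\item each of $A$ and $B$ induces a disjoint union of $h$ cliques of size $h$;
\item every clique of $A$ forms a valid pair with every clique of $B$.
\end{itemize}

\paragraph{Lower bound.}
Place the parts and the ordered cliques uniformly at random. Between each of the $m$ pairs of cliques, independently put a uniform word of $\cC$ (a yes-instance) or a uniform matrix (a no-instance).

We have $|\cP|\le n!\,(2^{m/2}(h!)^2)^m=2^{(1/2+o(1))m^2}$. In a no-instance the $m^2$ adjacencies between $A$ and $B$ are uniform. So with probability $1-o(1)$ it differs from every member of $\cP$ on more than $m^2/10\ge\frac1{45}\binom n2$ pairs.

Fix a set of at most $n^2/100$ queries. The expected number of them between a given pair of cliques is at most $m/40$. Exchanging the places of two vertices changes this number by at most $2h$. Expose the $2h$ vertices of the two cliques one at a time. By Azuma's inequality, the number exceeds $m/10$ with probability $e^{-\Omega(h)}$. So with probability $1-o(1)$, no pair of cliques receives more than $m/10$ queries. For every such placement, Fact~\ref{fact:res} shows that the answers have the same distribution in both cases. The advantage is therefore $o(1)$.

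\paragraph{The tester.}
Let $\delta=\eps/5$. If $h<1/\delta$, we read the whole graph, at cost $O(n/\eps^2)$. Otherwise we run five independent copies of the following test in parallel, and accept if any of them accepts.

Pick a uniform vertex $v_0$. Writing $\Gamma(v)$ for the neighborhood of $v$, define $A=\Gamma(v_0)$ and $R=\{v:\Gamma(v)=A\}$. These sets are disjoint. Let $B$ be the set of remaining vertices, and put
\[
S(v)=\{v\}\cup(\Gamma(v)\cap A)\quad(v\in A),\qquad S(v)=\{v\}\cup(\Gamma(v)\setminus A)\subseteq B\quad(v\in B).
\]
The rows of $v_0$ and $v$ in the adjacency matrix determine the part of $v$ and the set $S(v)$.

In batch $0$, read the row of $v_0$ and the rows of $O(1/\delta^2)$ independent pairs of uniform vertices. Reject unless $|A|=m$, the fraction of sampled vertices in $R$ is within $\delta/6$ of $1/3$, and $|S(v)|=h$ for every sampled $v\notin R$.

In batch $1$, for each sampled $v\notin R$, read the row of a uniform $v'\in S(v)$, and reject unless $S(v')=S(v)$. For each sampled pair $(u,v)\in A\times B$, read $S(u)\times S(v)$, and reject unless this pair of sets is valid.

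The total cost is $O(n/\eps^2)$. On a member of $\cP$, the vertex $v_0$ lies in the true part $R$ with probability $1/3$, and then the test accepts with probability at least $0.99$. So some copy accepts with probability more than $2/3$.

\paragraph{Soundness.}
Fix $v_0$ with $|A|=m$. Partition $A$ and $B$ into \emph{groups} of vertices with the same set $S(v)$. The group of $v$ is a clique contained in $S(v)$. Call $v$, and its group, \emph{good} if $|S(v)|=h$ and the group has at least $(1-\delta)h$ vertices. A sampled vertex of $A\cup B$ that is not good causes rejection with probability at least $\delta$. Hence the test rejects with probability at least $0.99$, unless all of the following hold:
\begin{enumerate}[(a)]
\item $\big||R|-m\big|\le\delta m$;
\item at most $\delta m$ vertices of $A\cup B$ are not good;
\item at most $\delta m^2$ pairs of good vertices $(u,v)\in A\times B$ have $(S(u),S(v))$ invalid.
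\end{enumerate}
We show that (a)--(c) put the graph within distance $\eps$ of $\cP$. An $\eps$-far graph is then accepted by some copy with probability at most $0.05$.

In each of $A$ and $B$, keep $h$ good groups, or all of them if there are fewer. They cover at least $(1-2\delta)m$ vertices on each side. Also keep $\min\{|R|,m\}$ vertices of $R$. At most $5\delta m$ vertices are not kept. Use them to complete $R$ to size $m$, and each side to $h$ groups of size $h$. Rewiring these vertices in any way costs at most $15\delta m^2$ changes.

Next, delete the edges between different kept groups on the same side. There are at most $mh\le\delta m^2$ of them. Finally, consider two completed groups on opposite sides. If they extend kept groups whose sets $S,S'$ form a valid pair, let the added vertices imitate the missing members of $S$ and $S'$. This changes no pair of kept vertices. In all other cases use the zero matrix, which lies in $\cC$. By (c), this changes at most $\delta m^2$ pairs of kept vertices in total.

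We have reached a member of $\cP$ with at most $17\delta m^2\le\eps\binom n2$ changes.
\end{proof}

\end{document}
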